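# Identifying Latent Diffusions with Feedback from Steady States: Known Doses and Unknown Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary diffusions model causal systems with feedback that are measured once, at steady state. Existing identifiability results for these models assume that the state is observed. We study a nonlinear diffusion in $n$ latent variables that is seen only through an unknown nonlinear decoder. First, we consider interventions whose doses are known but whose targets and gains are not. For *every* drift that is a linear decay plus a bounded smooth interaction, almost every choice of $n(3n+5)/2$ dose vectors identifies the latent variables and their mechanisms, up to permutation and scaling, and the causal graph with its cycles. It also determines the outcome of every untested dose. Second, we consider interventions that are themselves unknown functions. For generic systems, $23(n+1)$ environments identify the state, the drift and the interventions up to a similarity transformation, and $4n+8$ suffice for unknown shifts. Fewer than $n$ environments never suffice, so the order $n$ is optimal.

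## 1 Overview

Many experiments destroy the system that they measure. A perturbed cell, for instance, settles into a steady state and is then sequenced once. Stationary diffusions describe such data without assuming acyclicity (Varando and Hansen, 2020; Lorch et al., 2024). We consider the case in which the interacting variables are latent. In environment $e$,
$$
dZ_t=\big(b(Z_t)+v_e(Z_t)\big)\,dt+\sqrt2\,dW_t,\qquad X=g(Z). \tag{1}
$$
Here $b$ is the drift, $v_e$ is an intervention, and $g:\mathbb R^n\to\mathbb R^d$ is an unknown decoder. The learner sees the stationary law of $X$ in $N$ environments, and no trajectories. This raises two questions.

- **Identifiability:** can finitely many steady states determine both the latent variables and their dynamics?
- **Cost:** how many environments are needed, and how much must be known about them?

An intervention on one variable propagates around every feedback loop. The stationary density therefore has no product form, and in general no closed form.

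**Contributions.**

- Under **known doses**, $O(n^2)$ random environments identify the variables, the mechanisms and the graph (Theorem 1). The drift needs no genericity, faithfulness, contractivity or gradient structure, and the noise need not be small.
- Under **unknown interventions**, $O(n)$ environments identify a generic system together with its interventions (Theorem 2). They may all act on the same latent variable.
- With fewer than $n$ environments, neither the variables nor the drift can be identified, for any system (Theorem 3).

**Methodology.** The Jacobian determinant of a change of representation cancels from differences of scores. For known doses, we show that agreement at finitely many doses forces agreement at all doses. At high doses the score difference is constant to leading order, which makes the change of representation affine. For unknown interventions, we compare the equations that each environment imposes on a competing model with the Taylor coefficients that the competitor can adjust.

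**Organization.** Section 2 reviews related work and Section 3 defines the model. Section 4 establishes properties of steady-state scores. Sections 5 and 6 treat known doses and unknown interventions. Section 7 discusses limitations. Four supporting lemmas are proved in the appendices.

## 2 Related Work

**Stationary diffusions.** Zweig et al. (2026) ask how many interventions identify a diffusion from its stationary laws. They treat low-rank linear drifts, and contractive two-layer drifts as the noise vanishes. They assume known shifts, since linear drifts are otherwise unidentifiable. Salehkaleybar (2026) identifies generic linear systems from one intervention per strongly connected component, under graph and spectral conditions. Schwank and Drton (2026a,b) treat nonparametric drifts with a known graph, and ask whether that knowledge can be relaxed. All of these works observe the state.

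| Work | State | Drift | Side information |
|---|---|---|---|
| Zweig et al. | observed | linear, or two-layer with small noise | known shifts |
| Salehkaleybar | observed | generic linear | one intervention per component |
| Schwank and Drton | observed | nonparametric | known graph |
| **Theorem 1** | latent | nonparametric, every drift in (2) | doses only |
| **Theorem 2** | latent | nonparametric, generic | which environment is unperturbed |

**Identifiable representations.** Interventions identify acyclic latent models under nonlinear mixing (Buchholz et al., 2023; von Kügelgen et al., 2023; Varıcı et al., 2025). We use the transformation rule for score differences of Varıcı et al. (2025). If the drift is a gradient, shifted steady states form an exponential family, and affine recovery follows as in Khemakhem et al. (2020). A gradient drift, however, has only two-way edges. Tolle et al. (2026) identify latent nonlinear dynamics from time series.

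**Techniques.** Recovering an elliptic operator pointwise from several solutions is the approach of Bal and Uhlmann (2013). Sontag (2002) uses analyticity to reduce identification to finitely many generic experiments. Our Hessian bound follows the method of Li and Yau (1986), and Lemma 9 uses the duality behind Runge approximation (Lax, 1956).

## 3 Preliminaries and Definitions

**Notations.** Throughout, $n\ge2$. Let $\mathcal C$ be the Fréchet space of smooth vector fields on $\mathbb R^n$ that are bounded together with each derivative. We write $a:\nabla^2=\sum_{ij}a_{ij}\partial_i\partial_j$. Constants $C$ may change from line to line.

### 3.1 Latent Dynamics

The drift has the form
$$
b(z)=-\Lambda z+\varphi(z),\qquad \Lambda=\Lambda^\top\succ0,\quad \varphi\in\mathcal C. \tag{2}
$$
An example is self-decay plus a neural network with sigmoid activations. With diagonal decay, independent noises of unknown strengths are covered by rescaling the coordinates. The **causal graph** has an edge $j\to i$, for $j\neq i$, if $\partial_jb_i\not\equiv0$. The decoder $g$ is a smooth embedding.

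Let $b_e=b+v_e$ with $v_e\in\mathcal C$. The stationary density $p_e$ solves the Fokker–Planck equation
$$
P_ep_e:=\Delta p_e-\operatorname{div}(b_ep_e)=0, \tag{3}
$$
and its **score** is $s_e=\nabla\log p_e$. Let $\gamma$ be the density of $\mathcal N(0,\Lambda^{-1})$.

**Lemma 1 (Steady States).** *For $v\in\mathcal C$, the drift $-\Lambda z+v$ has a unique stationary law. Its density $p[v]$ is smooth and positive, satisfies $p[v]/\gamma\in H^1(\gamma)$, and is the only probability solution of the Fokker–Planck equation. Each $\partial^\alpha p[v](z)$ is continuous in $v$, and real-analytic on every finite-dimensional affine subspace of $\mathcal C$.*

*Proof.* See Appendix A.1.

### 3.2 Intervention Mechanisms

**Known doses.** Here $v_e=Bu_e$, where the dose $u_e\in\mathbb R^n$ is known and $B$ is an unknown invertible matrix. The model is **single-node** if $B$ is a scaled permutation matrix. Each dose coordinate then acts on one unknown variable with an unknown gain.

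**Unknown interventions.** Here $v_1=0$, and the other $v_e$ are only known to be admissible.

**Definition 1 (Admissible Intervention).** A field is *admissible* if it equals $\psi(z)\omega$, where $\omega$ is a unit vector and $\eta\cdot\nabla\psi\equiv0$ for some unit vector $\eta$. A constant field is called a *shift*.

This class contains every bounded smooth change of one mechanism that ignores at least one variable. None of $\psi,\omega,\eta$ is known.

### 3.3 Identifiability Objectives

Hats denote a competing model of the same kind, with the same doses if doses are known.

**Definition 2 (Equivalence).** Two models are *equivalent* if their decoders have the same image and they give the same law of $X$ in each environment. Their *change of representation* is the diffeomorphism $f=\hat g^{-1}\circ g$.

The objective is to show that $f$ is affine and carries one drift to the other.

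## 4 Properties of Steady-State Scores

**Lemma 2 (Change of Representation).** *For equivalent models, let $\rho=|\det Df|$.*

*(i) We have $s_e-s_{e'}=Df^\top\,(\hat s_e-\hat s_{e'})\circ f$.*

*(ii) The pushforward of a smooth density $p$ under $f$ solves the competitor's equation (3) if and only if*
$$
Q_ep:=a:\nabla^2p+\beta\cdot\nabla p+\kappa p-\tilde v_e\cdot(\nabla p-p\nabla\log\rho)-p\,(\operatorname{div}\hat v_e)\circ f=0. \tag{4}
$$
*Here $a=Df^{-1}Df^{-\top}$, $\tilde v_e=Df^{-1}(\hat v_e\circ f)$, and $\beta,\kappa$ are smooth and do not depend on the intervention.*

*Proof.* The pushforward is $\hat p=(p/\rho)\circ f^{-1}$. Subtracting two logarithms removes $\rho$, and differentiating gives (i), as in Varıcı et al. (2025). For (ii), substitute $\hat p$ into $\Delta\hat p-\operatorname{div}(\hat b\hat p)-\operatorname{div}(\hat v_e\hat p)$, compose with $f$, and multiply by $\rho$. The first two terms give $a:\nabla^2p+\beta\cdot\nabla p+\kappa p$, and the third gives the rest. ∎

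Now let $p_c$ and $s_c$ correspond to a shift $c\in\mathbb R^n$. Define the **residual score**
$$
y_c=s_c-b-c,\qquad\text{so that (3) reads}\qquad \operatorname{div}(y_cp_c)=0. \tag{5}
$$

**Lemma 3 (Tails).** *Write $p_c(z)=(\gamma h_c)(z-\Lambda^{-1}c)$. There is $C=C(\Lambda,\varphi)$ such that*
$$
|\log h_c(x)|\le C(1+|x|),\qquad |s_c(z)|\le C(1+|z|+|c|).
$$

*Proof.* See Appendix A.2.

The residual score vanishes for gradient drifts. The next lemma controls it for all drifts.

**Lemma 4 (Scores at High Doses).** *Fix $z$.*

*(i) As $|c|\to\infty$, $y_c(z)=O(|c|^{3/4})$. In particular, $s_c(z)=c+o(|c|)$.*

*(ii) Fix $c,\xi\in\mathbb R^n$. If $\xi\cdot y_{c+t\xi}(z)$ does not depend on $t\in\mathbb R$, then it is zero.*

*Proof.* Let $\ell=\log p_c$ and $T=1+|c|$. We first show that
$$
\nabla^2\ell\succeq-C\sqrt T\,\mathrm{Id}\qquad\text{on }|z|\le T/2. \tag{6}
$$
By (3), $\Delta\ell+|\nabla\ell|^2-(b+c)\cdot\nabla\ell-\operatorname{div}b=0$. Differentiate twice in a unit direction $\eta$, and put $F=-\ell_{\eta\eta}$ and $m=2\nabla\ell-b-c$. The derivatives of $b$ are bounded, and $|\nabla\ell|,|m|\le CT$ on $|z|\le T$ by Lemma 3. On this ball,
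$$
\Delta F+m\cdot\nabla F=2|\nabla\ell_\eta|^2-2b_\eta\cdot\nabla\ell_\eta-b_{\eta\eta}\cdot\nabla\ell-\operatorname{div}b_{\eta\eta}\ \ge\ F^2-CT .
$$
Let $\chi=(1-|z|^2/T^2)^2$. At a positive maximum of $\chi F$ on the ball, $\nabla F=-F\nabla\chi/\chi$, and so
$$
0\ge\chi(\Delta F+m\cdot\nabla F)+F\big(\Delta\chi+m\cdot\nabla\chi-2|\nabla\chi|^2/\chi\big)\ge\chi(F^2-CT)-CF .
$$
Multiplying by $\chi$ gives $(\chi F)^2\le CT+C\chi F$. This proves (6).

For (i), let $k(z)=\log h_c(z-\Lambda^{-1}c)$, so that $y_c=\nabla k-\varphi$. On $|z|\le T/2$ we have $|k|\le CT$ and $\nabla^2k=\nabla^2\ell+\Lambda\succeq-C\sqrt T\,\mathrm{Id}$. Taylor's inequality with step $T^{1/4}$ in direction $\eta$ gives $T^{1/4}\eta\cdot\nabla k(z)\le CT$ for large $T$. Since $\eta$ is arbitrary, (i) follows.

For (ii), write $y=y_{c+t\xi}$. Equations (5) and (6) give, at $z$ and for large $|t|$,
$$
t\,\xi\cdot y=-\operatorname{div}y-|y|^2-(b+c)\cdot y\ \le\ C\sqrt{|t|}+\tfrac14|b+c|^2 .
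$$
Let $t\to+\infty$ and $t\to-\infty$. ∎

## 5 Identifiability under Known Doses

Fix any $(\Lambda,\varphi,B)$ and let $N\ge n(3n+5)/2$.

### 5.1 From Finitely Many Doses to All Doses

**Lemma 5 (Extrapolation).** *For almost every $(u_1,\dots,u_N)$, every equivalent model gives the correct law of $X$ at every dose $u\in\mathbb R^n$.*

*Proof.* With $p=p_{Bu}$, define
$$
\Psi_z(u)=\big(\nabla^2p,\ \nabla p,\ p,\ u\otimes\nabla p,\ up\big)(z).
$$
This vector has $n(n+1)/2+(n+1)^2$ entries. Equation (3) is a nontrivial linear relation among them that holds for all $u$. Hence $V_z=\operatorname{span}\{\Psi_z(u):u\in\mathbb R^n\}$ has dimension at most $N$.

By Lemma 1, $\Psi_z$ is analytic. It therefore lies in a given proper subspace of $V_z$ only on a null set of doses. Choosing doses one at a time and using Fubini's theorem, almost every $N$-tuple satisfies $\operatorname{span}_e\Psi_z(u_e)=V_z$. Almost every tuple does so for all $z\in\mathbb Q^n$ at once. This condition does not involve the competitor.

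For a competitor, set $\hat v=\hat Bu$ and $p=p_{Bu}$ in (4). The left side at $z$ is a fixed linear functional of $\Psi_z(u)$. It vanishes at $u_1,\dots,u_N$, so it vanishes for all $u$ when $z$ is rational, and then for all $z$ by continuity. The pushforward of $p_{Bu}$ is thus a probability solution of the competitor's equation. By Lemma 1 it is the competitor's steady state. ∎

### 5.2 Recovering the Latent Variables

**Lemma 6 (Affine Recovery).** *If two models agree at all doses, then $f(z)=Mz+f(0)$ with $M^\top\hat B=B$.*

*Proof.* Apply Lemma 2(i) to the doses $tu$ and $0$, divide by $t$, and let $t\to\infty$. Lemma 4(i), used in both models, gives $Bu=Df(z)^\top\hat Bu$ for all $u$ and $z$. ∎

### 5.3 Recovering the Mechanisms and the Graph

Put $\Theta=(M^\top M)^{-1}$ and $w=b-M^\top\hat b\circ f$. In the true coordinates, the competitor's equation becomes
$$
\operatorname{div}\big(\Theta\,(y_c+w)\,p_c\big)=0\qquad\text{for all }c\in\mathbb R^n. \tag{7}
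$$
The competitor may have a different noise covariance $\Theta$. We show that this cannot compensate for a wrong drift.

**Lemma 7 (Rigidity).** *If (7) holds for a constant $\Theta\succ0$ and a smooth field $w$ of at most linear growth, then $w=0$.*

*Proof.* The class (2) is closed under rotations, so assume $\Theta=\operatorname{diag}(\theta_i)$. We use induction on the number of distinct $\theta_i$. Scale so that $\min_i\theta_i=1$, and let $I=\{i:\theta_i=1\}$. Subtracting (5) from (7) gives
$$
\operatorname{div}(F_cp_c)=0,\qquad F_c=\Theta w+(\Theta-\mathrm{Id})y_c. \tag{8}
$$
Lemma 3 justifies every integration by parts below. We omit the subscript $c$ on components of $s$ and $y$.

**Step 1: for $j\notin I$, $s_j$ and $y_j$ do not depend on $c_I$.** Let $c'-c$ be supported on $I$, and let $h=p_{c'}/p_c$. Then $F_{c'}-F_c=(\Theta-\mathrm{Id})\nabla\log h$. By (8),
$$
0=\int p_{c'}F_{c'}\cdot\nabla\log h-\int p_cF_c\cdot\nabla h=\sum_{j\notin I}(\theta_j-1)\int p_{c'}(\partial_j\log h)^2 .
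$$
Hence $\partial_j\log h=0$ for $j\notin I$.

**Step 2: $w_I=0$.** Dividing (8) by $p_c$ gives
$$
\operatorname{div}(\Theta w)+\Theta w\cdot s+\sum_{j\notin I}(\theta_j-1)(\partial_jy_j+y_js_j)=0 .
$$
By Step 1, $w_I\cdot s_I$ does not depend on $c_I$. Since $s_I=c_I+o(|c|)$, we get $w_I=0$. If all $\theta_i$ are equal, this finishes the proof.

**Step 3: $\sum_{i\in I}\partial_i(y_ip_c)=0$.** By (5),
$$
V:=\sum_{i\in I}(\partial_iy_i+y_is_i)=-\sum_{j\notin I}(\partial_jy_j+y_js_j),
$$
so $V$ does not depend on $c_I$. Fix $j\notin I$. The fields $\xi=\partial_js_I=\nabla_Is_j$ and $\nu=\partial_jy_I=\xi-\partial_jb_I$ do not depend on $c_I$ either, and
$$
\partial_jV=\operatorname{div}_I\nu+\nu\cdot s_I+\xi\cdot y_I .
$$
Letting $c_I\to\infty$ in any direction, Lemma 4(i) shows that $\nu\equiv0$. Then $\xi\cdot y_I=\partial_jV$ does not depend on $c_I$, so it is zero by Lemma 4(ii). Thus $V$ is a function of $z_I$ alone. Integrating $Vp_c=-\sum_{j\notin I}\partial_j(y_jp_c)$ over the remaining coordinates gives $V=0$.

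**Step 4: induction.** By Steps 2 and 3, the terms of (7) with $i\in I$ sum to zero. So (7) remains true when these $\theta_i$ are raised to the second smallest value. The induction hypothesis gives $w=0$. ∎

**Theorem 1 (Known Doses – Every Drift).** *Fix any drift (2), any invertible $B$, and $N\ge n(3n+5)/2$. For almost every $(u_1,\dots,u_N)$ and every decoder, each equivalent model gives the correct law of $X$ at all doses and satisfies*
$$
f(z)=Mz+f(0),\qquad M^\top\hat B=B,\qquad M^\top\hat b\circ f=b. \tag{9}
$$
*If both models are single-node, then $M$ is a scaled permutation matrix. The variables are then identified up to order, scale and offset, each mechanism $b_i$ up to a constant factor, and the causal graph up to relabeling.*

*Proof.* Lemmas 5, 6 and 7 give the first statement. If $B$ and $\hat B$ are scaled permutation matrices, so is $M^\top=B\hat B^{-1}$. Then (9) matches the mechanisms one by one, along with the variables on which they depend. ∎

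**Tightness.** No stronger conclusion than (9) holds for all drifts. If $b=-\nabla U$, then $p_c\propto e^{-U+c\cdot z}$, and (9) defines an equivalent model for every invertible $M$. Note also that high doses occur only in the proof. The actual doses may be drawn from an arbitrarily small ball.

## 6 Identifiability under Unknown Interventions

Fix $\Lambda$. A **design** assigns a set $\mathcal V_e\subset\mathcal C$ to each environment, with $\mathcal V_1=\{0\}$. Each $\mathcal V_e$ is either a single shift, or the linear space of all admissible fields with given $(\omega_e,\eta_e)$. The single shifts must be distinct. The design is unknown to the learner, and competitors need not follow it.

The parameter $\zeta=(\varphi,v_1,\dots,v_N)$ ranges over the Baire space $\mathcal C\times\prod_e\mathcal V_e$. A property is **generic** if it holds on a countable intersection of dense open sets.

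### 6.1 Taylor Coefficients of Steady States

Fix a point $z_0$ and an order $r\ge1$. The $r$-jet of a function is its Taylor polynomial of degree $r$ at $z_0$. Let
$$
H_k=\binom{n+k-1}{n-1},\qquad J_k=\binom{n+k}{n},\qquad R=H_r+H_{r-1}.
$$
Thus $H_k$ and $J_k$ count the monomials of degree exactly $k$ and at most $k$. Let $\mathcal W_e$ be the space of polynomials $\pi$ of degree at most $r+2$ such that $P_e\pi$ has zero $r$-jet. It contains the $(r+2)$-jet of $p_e$. Put $\mathcal W=\prod_e\mathcal W_e$.

Call a real differential operator of order one or two **transverse** if its principal symbol at $z_0$ is nonzero and is not a multiple of $|\xi|^2$.

**Lemma 8 (Equations per Environment).** *We have $\dim\mathcal W_e=J_{r+2}-J_r$. If $Q$ is transverse, the map sending $\pi\in\mathcal W_e$ to the $r$-jet of $Q\pi$ has rank at least $R$.*

*Proof.* See Appendix B.1.

Although all environments share one drift, their jets can be moved independently.

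**Lemma 9 (Free Jets).** *For a dense set of $\zeta$, there is a finite-dimensional space of perturbations of $\varphi$, compactly supported away from $z_0$, on which the $(r+2)$-jets of $(p_1,\dots,p_N)$ define a submersion into $\mathcal W$ at zero.*

*Proof.* See Appendix B.2.

### 6.2 Excluding Competing Models

The $(r+1)$-jets of admissible fields form a semialgebraic set of dimension at most $K=H_{r+1}+2(n-1)$. If only shifts are allowed, we take $K=n$. Put $S=(n+1)(J_{r+1}-1+J_r)$.

**Lemma 10 (Generic Exclusion).** *Suppose that $N(R-K)>S$. For generic $\zeta$, none of the following systems holds near any $z_0\in\mathbb Q^n$ with all of its operators transverse at $z_0$:*

1. *$Q_ep_e=0$ for all $e$, with $Q_e$ of the form (4);*
2. *$\operatorname{div}((w+\hat v_e-v_e)p_e)=0$ for all $e$, with $w$ any smooth field;*
3. *$\operatorname{div}((\hat v-v_{e'})p_e)=0$ for a single pair $(e,e')$.*

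*Here $\hat v$ and $\hat v_e$ range over all allowed interventions.*

*Proof.* Fix $z_0$ and one system. The $r$-jets of its coefficients are continuous semialgebraic functions of finitely many unknowns $\tau$.

In system 1, the unknowns are the $(r+1)$-jets of $f$ and $\log\rho$ without their constant terms, the $r$-jets of $\beta$ and $\kappa$, and the $(r+1)$-jets of the $\hat v_e$ at $f(z_0)$. Their dimension is at most $S+NK<NR$. In system 2 the dimension is at most $nJ_{r+1}+NK\le S+NK$. In system 3 it is at most $K<R$.

Fix $\zeta$. By Lemma 8, each transverse $\tau$ confines the jets of the densities to a subspace of $\mathcal W$. Its codimension is at least $NR$ in systems 1 and 2, and at least $R$ in system 3. In each case this exceeds the dimension of $\tau$. The union of these subspaces is therefore a semialgebraic set of dimension less than $\dim\mathcal W$.

Perturbing $\varphi$ away from $z_0$ changes neither this set nor $\mathcal W$. By Lemma 9, the parameters whose jets avoid the set are dense.

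The remaining parameters form a countable union of closed sets. Indeed, the jet equations are continuous in $(\zeta,\tau)$ by Lemma 1, transversality is an open condition, and $\tau$ ranges over a $\sigma$-compact set. Each of these closed sets has empty interior. Taking the union over all systems and all rational $z_0$ completes the proof. ∎

**Theorem 2 (Unknown Interventions – Generic Systems).** *Fix $\Lambda$ and a design with $N\ge23(n+1)$. For generic $\zeta$ and every decoder, each equivalent model satisfies*
$$
f(z)=Mz+f(0),\qquad M^\top\hat b_e\circ f=b_e\quad\text{for all }e,
$$
*where $M$ is a positive multiple of an orthogonal matrix. If all interventions in both models are shifts, $N\ge4n+8$ suffices.*

*Proof.* **Step 1: the count.** We check that $N(R-K)>S$, writing $H=H_r$.

For admissible fields take $r=4n$. Then $H_{r-1}>\frac45H$, $H_{r+1}<\frac54H$ and $J_r=5H$. Hence $S<\frac{45}{4}(n+1)H$, and it is enough to show $R-K\ge H/2$. For $n=2$, we have $H=9$ and $R-K=5$. For $n\ge3$, we have $H\ge\binom{4n+2}{2}\ge40(n-1)$, so $R-K>\frac{11}{20}H-\frac1{20}H$.

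For shifts take $r=n$. Then $R>\frac32H$ and $S=(6n+4)H-(n+1)$. For $n=2$, we have $16(R-K)=48>45=S$. For $n\ge3$, we have $8H\ge8\binom{n+2}2\ge n(4n+8)$, so $(4n+8)(R-n)>(6n+4)H$.

Now let $\zeta$ be as in Lemma 10.

**Step 2: the representation.** By Lemma 2, system 1 holds. It cannot be transverse, so $Df^{-1}Df^{-\top}$ is a multiple of the identity at every rational point, and hence everywhere. Thus $f$ is a conformal diffeomorphism of $\mathbb R^n$. Such a map is a similarity, by Liouville's theorem for $n\ge3$, and because bijective entire functions are affine for $n=2$.

Replace each $\hat b_e$ by $M^\top\hat b_e\circ f$. This preserves the allowed classes of interventions and reduces the problem to $f=\mathrm{id}$.

**Step 3: the dynamics.** Let $w_e=\hat b_e-b_e=w_1+\hat v_e-v_e$. Subtracting the two Fokker–Planck equations gives $\operatorname{div}(w_ep_e)=0$. By the exclusion of system 2, some $w_e$ vanishes at each rational point. The finitely many closed sets $\{w_e=0\}$ therefore cover $\mathbb R^n$.

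Suppose that $w_1$ has no zero in some ball. Then some $w_e$ vanishes on a smaller ball, where $w_1=v_e-\hat v_e$. This is a transverse instance of system 3 for $p_1$, which is excluded. Hence $w_1\equiv0$.

Finally, $w_e=\hat v_e-v_e$, and the exclusion of system 3 for $p_e$ gives $w_e\equiv0$. ∎

Similarities preserve the model class, so this ambiguity is unavoidable. Suppose in addition that the interventions of both models act along coordinate axes, and that every true variable receives a nonzero one. Then $M^\top\hat v_e\circ f=v_e$ makes $M$ a scaled permutation matrix.

### 6.3 A Lower Bound

The bound uses measure-preserving maps, the usual obstruction in nonlinear ICA (Hyvärinen and Pajunen, 1999).

**Theorem 3 (Necessity).** *If $N<n$, every model is equivalent to one with a non-affine change of representation. It is also equivalent to one with the same decoder and interventions but a different drift.*

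*Proof.* There are at most $n-2$ ratios $p_e/p_1$ with $e>1$. By the constant rank theorem, some open set has coordinates $x$ in which these ratios do not depend on $x_1$ or $x_2$. Let $\bar p_1$ be the first density in these coordinates, and let $\chi$ be a nonzero bump function supported there.

The field $w=\bar p_1^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ is nonzero and compactly supported, and its flow $f_t$ preserves every $p_e$. Equivalently, $\operatorname{div}(wp_e)=0$ in the original coordinates. For small $t\ne0$, the map $f_t$ is not affine, and the decoder $g\circ f_t^{-1}$ proves the first claim. The drift $b+w$ proves the second. ∎

## 7 Discussion and Concluding Remarks

Finitely many steady states determine a latent nonlinear system with feedback. For generic systems, $\Theta(n)$ environments are necessary and sufficient, even when the interventions are unknown.

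Several questions remain open. For unknown shifts, we place the exact threshold only between $n$ and $4n+8$. We do not know whether the quadratic count in Theorem 1 is necessary. The genericity in Theorem 2 is over all interactions $\varphi$, so the guarantee for sparse graphs comes from Theorem 1 alone. Both theorems assume constant noise and a symmetric linear part in (2). Finally, the results concern exact distributions. Lemma 5 relies on analytic continuation, and we claim no finite-sample guarantee.

## Appendix A Proofs of the Steady-State Properties

We use Harnack's inequality and interior estimates for elliptic equations with bounded coefficients (Gilbarg and Trudinger, 2001).

### A.1 Proof of Lemma 1

With $p=h\gamma$, the weak form of the equation is
$$
\int\nabla h\cdot\nabla\psi\,d\gamma=\int h\,v\cdot\nabla\psi\,d\gamma\qquad\text{for all }\psi\in H^1(\gamma). \tag{10}
$$
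For $h\in L^2(\gamma)$, let $T_vh\in H^1(\gamma)$ be the mean-zero function with $\int\nabla T_vh\cdot\nabla\psi\,d\gamma=\int h\,v\cdot\nabla\psi\,d\gamma$ for all $\psi$. It exists by the Gaussian Poincaré inequality. The operator $T_v$ is linear in $v$ and has norm at most $C\|v\|_\infty$. It is compact on $L^2(\gamma)$, because $H^1(\gamma)$ embeds compactly.

Let $h$ solve (10), and test with $\psi_\epsilon=\min(h^+,\epsilon)/\epsilon$. This gives
$$
\|\nabla\psi_\epsilon\|_{L^2(\gamma)}\le\|v\|_\infty\,\gamma(0<h<\epsilon)^{1/2}\to0 .
$$
Since $\psi_\epsilon\to\mathbf 1_{h>0}$, the Poincaré inequality shows that $h>0$ almost everywhere or $h\le0$ almost everywhere. A mean-zero solution is therefore zero, and $\mathrm{Id}-T_v$ is invertible by the Fredholm alternative.

The solution $h=(\mathrm{Id}-T_v)^{-1}1$ has mean one. It is smooth and positive by elliptic regularity and Harnack's inequality. For a globally Lipschitz drift with nondegenerate constant noise, probability solutions coincide with invariant laws, and there is at most one (Bogachev et al., 2015).

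The Neumann series shows that $h$ is continuous in $v$. It also extends $h$ holomorphically, with values in $H^1(\gamma)$, to a complex neighborhood of any finite-dimensional affine family. Interior estimates bound these solutions locally uniformly in every $C^k$ norm. Continuity of the derivatives then follows by interpolation, and analyticity by Cauchy's formula. ∎

### A.2 Proof of Lemma 3

Rescale (3) on the ball of radius $(1+|z|+|c|)^{-1}$ about $z$. Its coefficients become uniformly bounded in $C^1$. Harnack's inequality and the interior gradient estimate give the bound on $s_c$.

Next let $v=\varphi(\cdot+\Lambda^{-1}c)$, whose bounds do not depend on $c$. The function $h=h_c$ solves
$$
\mathcal Mh:=\Delta h-(\Lambda x+v)\cdot\nabla h+(v\cdot\Lambda x-\operatorname{div}v)h=0 .
$$
Take $\lambda>\|\varphi\|_\infty\|\Lambda\|\|\Lambda^{-1}\|$, and let $k_\pm=e^{\pm\lambda|x|}$ and $k_*=\gamma^{-3/4}$. For $|x|\geq 1$,
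$$
\frac{\mathcal Mk_\pm}{k_\pm}=\mp\lambda\frac{x\cdot\Lambda x}{|x|}+v\cdot\Lambda x+O(1),\qquad \frac{\mathcal Mk_*}{k_*}=-\tfrac3{16}|\Lambda x|^2+O(|x|).
$$
So $\mathcal Mk_+<0$, $\mathcal Mk_*<0$ and $\mathcal Mk_->0$ outside a ball that does not depend on $c$.

By Lemma 1, $h\in L^2(\gamma)$. Harnack's inequality on balls of radius $1/|x|$ then gives $h=O(|x|^{n/2}\gamma^{-1/2})=o(k_*)$.

If positive functions satisfy $\mathcal Mk_1\ge0>\mathcal Mk_2$, then $k_1/k_2$ has no interior maximum. Apply this outside the ball to $h/(k_++\epsilon k_*)$ and $k_-/(h+\epsilon k_+)$, which both vanish at infinity. Let $\epsilon\to0$ and use Harnack's inequality on the ball. The result is
$$
C^{-1}h(0)e^{-\lambda|x|}\le h(x)\le Ch(0)e^{\lambda|x|}.
$$
Since $\int h\,d\gamma=1$, the value $h(0)$ is bounded above and below uniformly in $c$. ∎

## Appendix B Proofs of the Results on Jets

### B.1 Proof of Lemma 8

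Center all polynomials at $z_0$. The Laplacian maps homogeneous polynomials of degree $k+2$ onto those of degree $k$. The equations defining $\mathcal W_e$ can therefore be solved degree by degree. This gives the dimension. It also shows that every homogeneous harmonic polynomial of degree at most $r+2$ is the lowest term of an element of $\mathcal W_e$.

Let $Q$ have order $m\in\{1,2\}$ and principal symbol $q$ at $z_0$. If $\pi$ has lowest term $h$ of degree $k+m$, then $Q\pi=q(\partial)h$ plus terms of degree greater than $k$.

Let $\mathcal H_k$ be the space of homogeneous harmonic polynomials of degree $k$. Under the pairing $\langle q',h\rangle=q'(\partial)h$, its dual is the degree-$k$ part of $\mathbb R[\xi]/(|\xi|^2)$. The transpose of $q(\partial):\mathcal H_{k+m}\to\mathcal H_k$ is multiplication by $q$. This is injective, because $|\xi|^2$ is irreducible over $\mathbb R$ and does not divide $q$.

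So $q(\partial)$ is onto for each $k\le r$. The rank is thus at least $\sum_{k\le r}\dim\mathcal H_k=\sum_{k\le r}(H_k-H_{k-2})=R$. ∎

### B.2 Proof of Lemma 9

**A reference system.** Choose distinct shifts $c_e\in\mathcal V_e$. Let $\chi$ be a bump function equal to one near $z_0$, and put $U=\frac12(1-\chi)\,z\cdot\Lambda z$. Let $\zeta^*$ be the parameter with $b=-\nabla U$ and $v_e=c_e$. Then $p_e\propto e^{-U+c_e\cdot z}$. Let $L_e$ be the adjoint of $P_e$. Near $z_0$,
$$
P_e=\Delta-c_e\cdot\nabla,\qquad L_e=\Delta+c_e\cdot\nabla .
$$

Let $\dot p_e$ be the derivative of $p_e$ when $\varphi$ moves in a direction $w\in C_c^\infty(\mathbb R^n\setminus\{z_0\};\mathbb R^n)$. Then $P_e\dot p_e=\operatorname{div}(wp_e)$ and $\int\dot p_e=0$. Outside a compact set, $p_e$ is a constant multiple of a translate of $\gamma$. Hence it satisfies a Poincaré inequality, and Appendix A.1 gives $\dot p_e/p_e\in H^1(p_e)$.

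Suppose that polynomials $q_e$ of degree at most $r+2$ satisfy
$$
\sum_e\big(q_e(-\partial)\dot p_e\big)(z_0)=0\qquad\text{for all such }w. \tag{11}
$$
We show that each functional $\pi\mapsto q_e(-\partial)\pi(z_0)$ vanishes on $\mathcal W_e$. This proves that the derivative of the jet map is onto $\mathcal W$.

**Duality.** Apply $q_e(\partial)$ to a fundamental solution of $\Delta+c_e\cdot\nabla$ centered at $z_0$, and cut it off inside the region where $U=0$. This gives a compactly supported distribution $G_e$, smooth away from $z_0$, with
$$
L_eG_e=q_e(\partial)\delta_{z_0}+k_e,\qquad k_e\in C_c^\infty .
$$
By the Poincaré inequality, $L_eG_e'=k_e-\int k_ep_e$ has a smooth solution $G'_e\in H^1(p_e)$. Pairing both equations with $\dot p_e$ gives
$$
\big(q_e(-\partial)\dot p_e\big)(z_0)=-\int p_e\,w\cdot\nabla(G_e-G_e').
$$
By (11), $\sum_ep_e\nabla(G_e-G_e')=0$ away from $z_0$.

**Separating the environments.** Work near $z_0$. Let $\mathcal R$ be the class of sums of a smooth function and a distribution supported at $z_0$. It is closed under differential operators with smooth coefficients.

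Put $F_e=p_e\partial_1G_e$. Then $\sum_eF_e\in\mathcal R$, and $P_eF_e=p_e\partial_1L_eG_e\in\mathcal R$. Near $z_0$ the operators $P_e$ commute, and $P_{e'}=P_e+(c_e-c_{e'})\cdot\nabla$. Applying $\prod_{e'\ne e}P_{e'}$ to the sum gives $\prod_{e'\ne e}\big((c_e-c_{e'})\cdot\nabla\big)F_e\in\mathcal R$. Equivalently,
$$
D(\partial)G_e\in\mathcal R,\qquad D(\xi)=\xi_1\prod_{e'\ne e}\big[(c_e-c_{e'})\cdot(\xi+c_e)\big].
$$
Write $D(\partial)G_e=\mu(\partial)\delta_{z_0}$ plus a smooth function, where $\mu$ is a polynomial. Applying $L_e$ and comparing singular parts gives
$$
D\,q_e=(|\xi|^2+c_e\cdot\xi)\,\mu .
$$
The quadratic is irreducible over $\mathbb R$, and $D$ is a product of polynomials of degree one. Hence $q_e=(|\xi|^2+c_e\cdot\xi)\tilde q$ with $\deg\tilde q\le r$. It follows that $q_e(-\partial)\pi(z_0)=\tilde q(-\partial)P_e\pi(z_0)=0$ for all $\pi\in\mathcal W_e$, as claimed.

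**Density.** Choose a finite-dimensional space of directions $w$ on which the derivative at $\zeta^*$ is onto. Its Jacobian has a nonzero minor of size $N(J_{r+2}-J_r)$, which equals $\dim\mathcal W$ for every parameter. Along the segment from $\zeta^*$ to any $\zeta$, this minor is analytic by Lemma 1. It is therefore nonzero at points arbitrarily close to $\zeta$. ∎
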